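# Invertibility of the Expectile Discrete Fourier Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a time series of length $n$ can be recovered from its expectile discrete Fourier transform (EDFT) at a single level $\alpha$. The EDFT maps $n$ real numbers to $n$ real numbers and is the ordinary Fourier transform at $\alpha=1/2$. We show that it is always surjective and satisfies two-sided Parseval inequalities. Injectivity, however, has a sharp asymptotic threshold at $|2\alpha-1|=\pi/\sqrt n$: the EDFT is a bijection below the threshold and is not one-to-one above it. For prime $n$, sharpness of the constant $\pi$ follows from Gauss sums. For general $n$, it is equivalent to the existence of binary sequences with asymptotically flat spectra, which a recent preprint provides. At a fixed level, stationary mixing series can still be reconstructed consistently. In contrast, in a model with a hidden periodicity, the sample shares its EDFT, with high probability, with a series that differs from it by a fixed amount at every time point.

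## 1. Introduction

The discrete Fourier transform (DFT) is a change of coordinates. It preserves energy, every admissible list of coefficients comes from a series, and that series is unique. Each Fourier coefficient is also the solution of a least squares regression on a sinusoid. Changing the loss in these regressions produces nonlinear transforms, which need not have any of the three properties.

Several such transforms are in use. Katkovnik (1998) considered robust losses. Li (2008, 2012) developed the Laplace and quantile periodograms, which Dette et al. (2015) extended to pairs of levels. Li (2022) introduced the quantile DFT and called its ordinary inverse Fourier transform the quantile series. Using the expectile regression (ER) of Newey and Powell (1987), Chen et al. (2024) defined the EDFT and the expectile periodogram (EP). Chen and Song (2025) gave an asymmetric Huber version.

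The closest work to ours is Chen et al. (2024). At finitely many frequencies, they showed that the EDFT is asymptotically a multiple of the DFT of the asymmetrically-scaled expectile crossing process (ASECP). They also pointed out that the ASECP retains information which the binary level-crossing process discards. Indeed, the ASECP is an invertible function of the data. It is therefore natural to ask whether the EDFT itself is invertible. This question involves all frequencies at once, and to our knowledge it has not been studied.

We determine the levels at which the EDFT is invertible in large samples. They form, up to a relative error $o(1)$, the interval $1/2\pm\pi/(2\sqrt n)$. In particular, $\alpha=1/2$ is the only fixed level at which the transform remains invertible as $n$ grows. Section 2 sets up the transform. Section 3 gives the Parseval inequalities, the threshold, and a consistent approximate inverse. Section 4 treats hidden periodicities, and Section 5 concludes. All proofs are in the appendix.

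## 2. Expectile Discrete Fourier Transform and Expectile Series

### 2.1 Ordinary Discrete Fourier Transform

Time and frequency indices are taken modulo $n$, and $\omega_\nu:=2\pi\nu/n$. Products and functions of vectors are entrywise, scalars are identified with constant vectors, and $\operatorname{sgn}(0):=-1$. For $v,v'\in\mathbb R^n$, let $\bar v$ be the mean of $v$, and let
$$
\langle v,v'\rangle:=\frac1n\sum_{t=1}^n v_tv'_t,\quad \|v\|^2:=\langle v,v\rangle,\quad \|v\|_1:=\frac1n\sum_{t=1}^n|v_t|,\quad \hat v(\nu):=\frac1n\sum_{t=1}^n v_te^{-i\omega_\nu t}.
$$

Let $P_0$ be the orthogonal projection onto the constants. For $1\le\nu\le n/2$, let $P_\nu$ be the projection onto the span of $\cos(\omega_\nu t)$ and $\sin(\omega_\nu t)$. Put $H_0:=P_0$ and $H_\nu:=P_0+P_\nu$, and let $\mathcal H_\nu$ be the range of $H_\nu$. For $f\in\mathcal H_\nu$ and $v\in\mathbb R^n$,
$$
\|f\|_\infty\le\sum_{k=0}^{n-1}|\hat f(k)|\le\sqrt3\,\|f\|,\qquad \|H_\nu v\|\le\sqrt3\,\|v\|_1. \tag{1}
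$$
We write $\sum'$ for a sum over $0<\nu<n/2$. The letter $C$ denotes absolute constants.

### 2.2 Expectile Discrete Fourier Transform

For $\alpha\in(0,1)$, put $\kappa:=2\alpha-1$. The expectile loss $\rho_\alpha(u)=u^2|\alpha-I(u<0)|$ has derivative
$$
\psi(u):=\dot\rho_\alpha(u)=u+\kappa|u|.
$$
For $y\in\mathbb R^n$ and $0\le\nu\le n/2$, the ER fit $f_\nu=f_\nu(y)$ minimizes $\sum_t\rho_\alpha(y_t-f_t)$ over $f\in\mathcal H_\nu$. By strong convexity, it is the unique solution in $\mathcal H_\nu$ of
$$
H_\nu\,\psi(y-f_\nu)=0. \tag{2}
$$
Write $f_\nu=a_\nu+s_\nu$, where $a_\nu$ is the intercept and $s_\nu$ is the fitted sinusoid. Thus $a_0$ is the sample expectile and $s_0=0$. The EDFT and the EP of Chen et al. (2024) are
$$
z_n(\omega_\nu,\alpha):=n\hat f_\nu(\nu),\qquad {\rm EP}_n(\omega_\nu,\alpha):=n^{-1}|z_n(\omega_\nu,\alpha)|^2,
$$
extended to $n/2<\nu<n$ by conjugate symmetry.

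### 2.3 Expectile Series

Following the construction of Li (2022), we call the ordinary inverse DFT of the EDFT the *expectile series*. By (2), it equals
$$
T_\alpha y:=\sum_{0\le\nu\le n/2}P_\nu f_\nu=y+\kappa\sum_{0\le\nu\le n/2}P_\nu|y-f_\nu|. \tag{3}
$$
Inverting the EDFT is the same as inverting $T_\alpha:\mathbb R^n\to\mathbb R^n$, and $T_{1/2}$ is the identity.

**Remark 1:** The map $T_\alpha$ is positively homogeneous and commutes with adding constants. Also, $T_{1-\alpha}(-y)=-T_\alpha y$, so invertibility depends on $\alpha$ only through $|\kappa|$.

## 3. Invertibility Analysis

### 3.1 Finite Sample Theory

The first result needs no assumption on the data.

**Theorem 1** (Parseval Inequalities and Surjectivity). *Let $n\ge2$, $\alpha\in(0,1)$ and $y\in\mathbb R^n$, and let $x:=\psi(y-a_0)$ be the sample ASECP. Then*
$$
|z_n(\omega_\nu,\alpha)-n\hat x(\nu)|\le|\kappa|\,|z_n(\omega_\nu,\alpha)|,\qquad \nu=1,\dots,n-1, \tag{4}
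$$
*and*
$$
\frac{\sum_t x_t^2}{(1+|\kappa|)^2}\le\sum_{\nu=1}^{n-1}{\rm EP}_n(\omega_\nu,\alpha)\le\frac{\sum_t x_t^2}{(1-|\kappa|)^2}. \tag{5}
$$
*Moreover, $T_\alpha$ is a continuous proper map of degree one, and hence is surjective.*

Thus every conjugate-symmetric list of coefficients is the EDFT of some series. For example, one may change the phases of an EDFT arbitrarily and obtain a surrogate series with exactly the same EP.

### 3.2 Invertibility Threshold

Define the best spectral flatness of a binary sequence by
$$
\Phi_n:=\max_{\sigma\in\{-1,1\}^n}\ n^{-1/2}\sum_{\nu=0}^{n-1}|\hat\sigma(\nu)|.
$$
Parseval's identity gives $\Phi_n\le1$. The following is our main result.

**Theorem 2** (Invertibility Threshold). *For each $\epsilon\in(0,1)$ there is an $n_0$ such that (a) and (b) hold for all $n\ge n_0$ and all $\alpha\in(0,1)$.*

*(a) If $\sqrt n\,|2\alpha-1|\le\pi-\epsilon$, then $T_\alpha$ is a bijection. For any $Y\in\mathbb R^n$, the iteration $y\mapsto y+Y-T_\alpha y$ is a contraction with ratio at most $1-\epsilon/4$ and converges to $T_\alpha^{-1}Y$.*

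*(b) If $\sqrt n\,|2\alpha-1|\ge\pi/\Phi_n+\epsilon$, then $T_\alpha$ is not injective.*

*(c) If $T_{\alpha_n}$ is not injective along a sequence of lengths with $\sqrt n\,|2\alpha_n-1|\to\pi$, then $\Phi_n\to1$ along that sequence.*

Parts (b) and (c) show that the constant $\pi$ is sharp along a sequence of lengths exactly when $\Phi_n\to1$ along it. To cover all lengths, we use the following theorem from a preprint of OpenAI (2026):

- **(L)** For each $\epsilon>0$ and every sufficiently large $n$, there are signs $\sigma_0,\dots,\sigma_{n-1}$ with $\max_{|z|=1}\big|\sum_t\sigma_tz^t\big|\le(1+\epsilon)\sqrt n$.

**Corollary 1.** *In Theorem 2(b), the quantity $\pi/\Phi_n$ can be replaced by*

*(i) $\pi$ for prime $n$;*

*(ii) $2\sqrt\pi=3.54\ldots$ for all $n$;*

*(iii) $\pi$ for all $n$, by (L).*

Only part (iii) depends on (L). Part (ii) already shows that, at any fixed $\alpha\ne1/2$, the EDFT fails to be injective for every sufficiently large $n$.

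### 3.3 Approximate Inversion

The loss of injectivity does not prevent approximate recovery. Fix $\alpha$, and let $\{y_t\}$ be strictly stationary with finite second moment, distribution function $F$ and $\alpha$-expectile $\mu(\alpha)$. We impose two conditions:

- **C1.** $F$ is continuous at $\mu(\alpha)$.
- **C2.** $\{y_t\}$ is strongly mixing, at an arbitrary rate.

Let $\eta(\alpha):=[1+\kappa\,\mathrm E\operatorname{sgn}\{y_1-\mu(\alpha)\}]^{-1}$, which is the scaling factor of the expectile spectrum. From the EDFT alone, compute $a_0=z_n(0,\alpha)/n$ and
$$
v:=T_\alpha y-a_0,\qquad \tilde w:=1+\kappa\,\overline{\operatorname{sgn}v},\qquad \tilde y:=a_0+\psi^{-1}(\tilde w\,v). \tag{6}
$$

**Theorem 3** (Approximate Inversion). *Under (C1) and (C2), almost surely,*
$$
\frac1n\sum_{t=1}^n(\tilde y_t-y_t)^2\to0,\qquad \frac1n\sum_{\nu=1}^{n-1}{\rm EP}_n(\omega_\nu,\alpha)\to\eta^2(\alpha)\,\mathrm E\big[\psi\{y_1-\mu(\alpha)\}^2\big].
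$$

The reconstruction (6) costs one inverse fast Fourier transform. The second limit is an asymptotic Parseval identity. It identifies the sum by which the EP is normalized in applications.

## 4. Hidden Periodicities

In the presence of a periodicity, distant series can have the same EDFT. Let $\alpha>1/2$, choose an integer $0<\nu_0<n/2$, and put $c_t:=\cos(\omega_{\nu_0}t)$. Let $\delta:=c_*\kappa$, where $c_*$ is a small absolute constant. Set $m_t:=-\delta$ if $c_t\le-1/2$, and $m_t:=2$ otherwise. Consider independent observations
$$
y_t=\delta U_t+\begin{cases}
-8/(1-\kappa) & \text{with probability } 1/2\quad\text{(low state)},\\
m_t & \text{with probability } 1/4\quad\text{(middle state)},\\
\{16+4c_t-\psi(m_t)\}/(1+\kappa) & \text{with probability } 1/4\quad\text{(high state)},
\end{cases} \tag{7}
$$
where $U_t$ is uniform on $[-1/2,1/2]$ and independent of the state. Each $y_t$ has a bounded density, and $\mathrm E\,\psi(y_t)=c_t$. Hence $\psi(y_t)$ is a sinusoid plus independent bounded noise.

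**Theorem 4** (Distant Series with the Same EDFT). *There are absolute constants $c_*,C_*>0$ with the following property. Suppose that $n\ge3$ and $C_*\sqrt{(\log n)/n}\le\kappa<1$. Then, with probability at least $1-1/n$ under (7), there is a series $y'$ such that*
$$
T_\alpha y'=T_\alpha y\qquad\text{and}\qquad \min_t|y'_t-y_t|\ge\kappa/400.
$$

The cause is the scaling factor. Away from $\omega_{\nu_0}$, the EDFT records the noise divided by the average ER weight. Lifting a cluster of observations across the expectile increases this average, and enlarging the noise cancels the change. In (7), enlarging the noise while keeping the sinusoid fixed is precisely what lifts the cluster.

## 5. Conclusion

We have examined which properties of the DFT survive when least squares is replaced by ER. Surjectivity survives at every level, and Parseval's identity survives up to constants. Injectivity survives only for $|\alpha-1/2|\le\{\pi+o(1)\}/(2\sqrt n)$, with the constant for general lengths resting on (L). The series that attain this threshold are built from spectrally flat binary sequences.

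Two questions remain open. First, Theorem 3 gives recovery in mean square, and we do not know whether a stationary mixing sample with a density is, with high probability, the only series with its EDFT. Second, we have not determined the width of the transition around the threshold or a practical value of $n_0$.

## References

Assani, I. (2003). *Wiener Wintner Ergodic Theorems*. World Scientific.

Baker, R. C. (1981). Metric number theory and the large sieve. *J. London Math. Soc.* (2), 24, 34–40.

Bourgain, J. (1990). Double recurrence and almost sure convergence. *J. Reine Angew. Math.*, 404, 140–161.

Chen, T., Li, T.-H., Zhu, H. and Gao, W. (2024). Expectile periodogram. arXiv:2403.02060.

Chen, T. and Song, X. (2025). Asymmetric Huber periodogram. arXiv:2510.25316.

Dette, H., Hallin, M., Kley, T. and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra: an $L_1$-approach to spectral analysis. *Bernoulli*, 21, 781–831.

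Kashin, B. S. and Saakyan, A. A. (1989). *Orthogonal Series*. American Mathematical Society.

Katkovnik, V. (1998). Robust M-periodogram. *IEEE Trans. Signal Process.*, 46, 3104–3109.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley.

Li, T.-H. (2008). Laplace periodogram for time series analysis. *J. Amer. Statist. Assoc.*, 103, 757–768.

Li, T.-H. (2012). Quantile periodograms. *J. Amer. Statist. Assoc.*, 107, 765–776.

Li, T.-H. (2022). Quantile Fourier transform, quantile series, and nonparametric estimation of quantile spectra. arXiv:2211.05844.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55, 819–847.

OpenAI (2026). Asymptotically minimal maxima of real Littlewood polynomials. Preprint, 23 September 2026, github.com/openai/math.

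Scholtes, S. (2012). *Introduction to Piecewise Differentiable Equations*. Springer.

## Appendix A

Throughout, $T:=T_\alpha$, and $DT(y)$ is its Jacobian matrix. The use of Brouwer degree for piecewise linear maps is standard (see Scholtes, 2012). Combining the Erdős–Turán inequality with a maximal inequality is an idea from metric discrepancy theory (see Baker, 1981).

### A.1 Lemmas and Proofs

**Lemma 1** (Piecewise Linearity). *Each $f_\nu$ is jointly continuous in $(y,\alpha)$. For fixed $\alpha$, there is a set $\mathcal O$, the complement of finitely many hyperplanes, on each component of which every $f_\nu$ is linear and every $S_\nu:=\operatorname{sgn}(y-f_\nu)$ is constant.*

**Proof.** The ER objective is jointly continuous and strongly convex, locally uniformly in $\alpha$. This gives continuity.

For $S\in\{-1,1\}^n$, let $L_{\nu,S}y$ be the weighted least squares fit in $\mathcal H_\nu$ with weights $1+\kappa S$. By (2), $f_\nu=L_{\nu,S}y$ on the cone where $S(y-L_{\nu,S}y)\ge0$ entrywise. These cones cover $\mathbb R^n$. To obtain $\mathcal O$, remove the kernels of all nonzero functionals $y\mapsto(y-L_{\nu,S}y)_t$. ∎

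For $0<\nu<n/2$, write $s_\nu=r_\nu q_\nu$, where $r_\nu\ge0$, $q_\nu(t):=\cos\theta_{\nu t}$ and $\theta_{\nu t}:=\omega_\nu t+\phi_\nu$. Define
$$
K_\nu(t):=\big\{1-(y_t-a_\nu)^2/r_\nu^2\big\}_+^{1/2}\in[0,1].
$$
If $r_\nu=0$, set $\phi_\nu:=0$ and $K_\nu:=0$. The vectors $q_\nu$ are orthogonal, with $\|q_\nu\|^2=1/2$.

**Lemma 2** (Jacobian). *Let $n\ge6$, $|\kappa|\le n^{-2/5}$ and $y\in\mathcal O$. Then $DT(y)$ fixes constant vectors, and for every $d$ with $\bar d=0$,*
$$
\Big\|DT(y)d-d+\frac{4\kappa}{\pi}{\sum}'\langle K_\nu,d\rangle q_\nu\Big\|\le C|\kappa|\,n^{1/3}(\log n)\,\|d\|. \tag{8}
$$

The right side of (8) is $o(1)\|d\|$, uniformly in $y$ and $\kappa$.

**Proof.** The first claim follows from Remark 1. Let $\dot f_\nu$ be the derivative of $f_\nu$ in the direction $d$. Differentiating (2) and (3) gives
$$
\dot f_\nu=H_\nu d+\kappa H_\nu\{S_\nu(d-\dot f_\nu)\},\qquad DT(y)d=d+\kappa\sum_\nu P_\nu\{S_\nu(d-\dot f_\nu)\}.
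$$
Since $|\kappa|\le1/2$ and $\bar d=0$, we have $\|\dot f_\nu\|\le2\|P_\nu d\|+2|\kappa|\|d\|$. Thus $(\sum_\nu\|\dot f_\nu\|^2)^{1/2}\le Cn^{1/10}\|d\|$. The ranges of the $P_\nu$ are orthogonal, so the terms containing $\dot f_\nu$, and the terms $\nu=0,n/2$, are within the error in (8). Splitting $d$ into its positive and negative parts, it suffices to show that, for $v\ge0$,
$$
\Big({\sum}'\big\|P_\nu(S_\nu v)+\tfrac4\pi\langle K_\nu,v\rangle q_\nu\big\|^2\Big)^{1/2}\le Cn^{1/3}(\log n)\|v\|. \tag{9}
$$

First, we show that the angles $\omega_\nu t$ are equidistributed on the level sets of $y$, on average over $\nu$. With $b$ ranging over $[-\infty,\infty)$ and $J$ over arcs of the circle, put
$$
D(\nu):=\sup_b\Big|\frac1n\sum_{y_t>b}v_te^{-i\omega_\nu t}\Big|,\qquad
\Delta_\nu:=\sup_{b,J}\Big|\frac1n\sum_{y_t>b}v_t\Big\{I(\omega_\nu t\in J)-\frac{|J|}{2\pi}\Big\}\Big|.
$$
The Rademacher–Menshov inequality (Kashin and Saakyan, 1989) states that, for any orthonormal system $\varphi_1,\dots,\varphi_n$,
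$$
\mathrm E\max_m\Big|\sum_{j\le m}\beta_j\varphi_j\Big|^2\le C(\log n)^2\sum_j|\beta_j|^2.
$$
Apply it to the functions $\nu\mapsto e^{-i\omega_\nu t}$, with $\nu$ uniform modulo $n$, arranged in decreasing order of $y_t$. This gives $\sum_{\nu=0}^{n-1}D(\nu)^2\le C(\log n)^2\|v\|^2$.

The Erdős–Turán inequality (Kuipers and Niederreiter, 1974), applied with nonnegative weights, gives for every integer $N\ge1$
$$
\Delta_\nu\le C\Big\{\frac{\|v\|_1}{N}+\sum_{k=1}^N\frac{D(k\nu)}{k}\Big\}.
$$
The map $\nu\mapsto k\nu$ is at most $k$-to-one modulo $n$. Minkowski's inequality, with $N=\lceil n^{1/3}\rceil$, therefore yields
$$
\Big({\sum}'\Delta_\nu^2\Big)^{1/2}\le C\Big(\frac{\sqrt n}{N}+\sqrt N\log n\Big)\|v\|\le Cn^{1/6}(\log n)\|v\|. \tag{10}
$$

Next, fix $\nu$. Let $M$ be the measure with mass $v_t/n$ at $(y_t,\theta_{\nu t})$. Let $M_0$ be obtained by spreading each mass uniformly over the angle. The two measures differ by at most $\Delta_\nu$ on every set $(b,\infty)\times J$. Put
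$$
G(u,\theta):=\operatorname{sgn}(u-a_\nu-r_\nu\cos\theta)\,e^{-i\theta}.
$$
Since $(2\pi)^{-1}\int_0^{2\pi}\operatorname{sgn}(\zeta-\cos\theta)e^{-i\theta}d\theta=-(2/\pi)(1-\zeta^2)_+^{1/2}$, we have
$$
P_\nu(S_\nu v)(t)=2\operatorname{Re}\Big(e^{i\theta_{\nu t}}\int G\,dM\Big),\qquad \int G\,dM_0=-\frac2\pi\langle K_\nu,v\rangle. \tag{11}
$$

For even $L$, divide the circle into the arcs $J_j:=[2\pi(j-1)/L,\,2\pi j/L)$. Let $b_j^-$ and $b_j^+$ be the infimum and supremum of $a_\nu+r_\nu\cos\theta$ on $J_j$. For $\theta\in J_j$, define
$$
G_L(u,\theta):=\operatorname{sgn}(u-b_j^+)\,e^{-2\pi ij/L},\qquad E_L(u,\theta):=\frac{2\pi}L+2I(b_j^-<u\le b_j^+).
$$
Then $|G-G_L|\le E_L$. Both $G_L$ and $E_L$ are linear combinations, with bounded coefficients, of $O(L)$ indicators of sets $(b,\infty)\times J$. The cosine is monotone on each half of the circle, so each $u$ lies in at most two of the intervals $(b_j^-,b_j^+]$. Hence $\int E_L\,dM_0\le C\|v\|/L$, and
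$$
\begin{aligned}
\Big|\int G\,d(M-M_0)\Big|&\le\Big|\int G_L\,d(M-M_0)\Big|+\Big|\int E_L\,d(M-M_0)\Big|+2\int E_L\,dM_0\\
&\le C\big(L\Delta_\nu+\|v\|/L\big).
\end{aligned}
$$
Take $L=2\lceil n^{1/6}\rceil$, square, and sum over $\nu$. Then (10) and (11) give (9). ∎

### A.2 Proof of Theorem 1

Put $u:=y-a_0$ and $g_\nu:=f_\nu-a_0$. Equation (2) at $\nu=0$ says that $\bar x=0$. For $\nu\ge1$, it therefore reads
$$
g_\nu-P_\nu x=\kappa H_\nu(|u-g_\nu|-|u|).
$$
It follows that
$$
\|g_\nu-P_\nu x\|\le|\kappa|\,\|g_\nu\|. \tag{12}
$$
Squaring (12) and separating the intercept from the sinusoid gives
$$
(1-\kappa^2)(a_\nu-a_0)^2+\|s_\nu-P_\nu x\|^2\le\kappa^2\|s_\nu\|^2. \tag{13}
$$
This implies (4), and (5) follows from Parseval's identity for $x$.

By (5), $\|x\|\le(1+|\kappa|)\|Ty\|$. Also, $|a_0|\le\|Ty\|$ and $(1-|\kappa|)\|u\|\le\|x\|$. Hence
$$
\|y\|\le\frac{2}{1-|\kappa|}\|T_\alpha y\|.
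$$
By this bound and Lemma 1, moving the level from $1/2$ to $\alpha$ is a proper homotopy from the identity to $T_\alpha$. Thus $T_\alpha$ has degree one and is surjective. ∎

### A.3 Proof of Theorem 2 and Corollary 1

**Bounds on $\Phi_n$.** For an odd prime $n$, let $\sigma_t$ be the Legendre symbol of $t$, with $\sigma_n:=1$. Gauss sums have modulus $\sqrt n$, so $|\hat\sigma(\nu)|\ge(\sqrt n-1)/n$ for $\nu\ne0$. Thus $\Phi_n\to1$ along the primes.

For independent random signs and $\nu\ne0,n/2$, the real and imaginary parts of $\sqrt n\,\hat\sigma(\nu)$ are uncorrelated and have variance $1/2$. Lindeberg's theorem and uniform integrability give $\mathrm E|\sqrt n\,\hat\sigma(\nu)|\to\sqrt\pi/2$ along any sequence of such $\nu$, and hence uniformly. Thus $\liminf\Phi_n\ge\sqrt\pi/2$.

Finally, $1=\sum_\nu|\hat\sigma(\nu)|^2\le\max_\nu|\hat\sigma(\nu)|\sum_\nu|\hat\sigma(\nu)|$, so (L) implies $\Phi_n\to1$. These three facts reduce Corollary 1 to Theorem 2.

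**Part (a).** If $\bar d=0$, then
$$
|\langle K_\nu,d\rangle|=|\langle K_\nu-\tfrac12,d\rangle|\le\tfrac12\|d\|_1\le\tfrac12\|d\|. \tag{14}
$$
Consequently, $\|\sum'\langle K_\nu,d\rangle q_\nu\|\le\sqrt n\,\|d\|/4$. For large $n$, Lemma 2 gives
$$
\|DT(y)-I\|\le|\kappa|\sqrt n/\pi+o(1)\le1-\epsilon/4,\qquad y\in\mathcal O.
$$
A segment with endpoints in $\mathcal O$ leaves $\mathcal O$ at only finitely many points. Integrating along such segments and using continuity shows that $T-I$ has Lipschitz constant at most $1-\epsilon/4$ on $\mathbb R^n$. The contraction mapping theorem proves (a).

**Part (c).** Given $y$ and $y'$, let $d$ be the demeaned version of $y'-y$. Use (8), (14) and $|\langle q_\nu,d\rangle|\le|\hat d(\nu)|$. The same integration gives
$$
\langle Ty'-Ty,d\rangle\ge\{1-o(1)\}\|d\|^2-\frac{|\kappa|}\pi\|d\|_1\sum_{\nu=0}^{n-1}|\hat d(\nu)|.
$$
Suppose that $Ty=Ty'$ and $y\ne y'$. By Remark 1, $d\ne0$, and we may assume $\|d\|=1$. Since $\sqrt n|\kappa|\to\pi$,
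$$
\|d\|_1\cdot n^{-1/2}\sum_\nu|\hat d(\nu)|\ge1-o(1).
$$
Both factors are at most one, so both tend to one. Then $\|d-\operatorname{sgn}d\|^2=2-2\|d\|_1\to0$, and
$$
\Phi_n\ge n^{-1/2}\sum_\nu|\hat d(\nu)|-\|d-\operatorname{sgn}d\|\to1.
$$

**Part (b).** By Remark 1, assume $\kappa>0$. The range $\kappa>n^{-2/5}$ is covered by Theorem 4, which is proved independently in A.5. Let $\kappa\le n^{-2/5}$, and take $n$ large enough that $\Phi_n\ge1/2$.

It suffices to find $y\in\mathcal O$ with $\det DT(y)<0$. Indeed, if such a point were the only preimage of $Ty$, then $T$ would have degree $-1$, contradicting Theorem 1.

Let $\sigma$ attain $\Phi_n$, with its overall sign chosen so that $\bar\sigma\le0$. Put $\ell:=(\epsilon/300)^2$ and $B:=\{1,\dots,\lceil\ell n\rceil\}$, and define
$$
x:=\frac{\sigma-1}2+e,\qquad e:=h\,1_B+\tau\,(1_{\{1\}}-1_{\{2\}}).
$$
Choose $h$ so that $\bar x=0$. Then $2\le h\le1/\ell$ for large $n$. Choose $\tau\in(0,1/n)$ so that $\hat x(\nu)\ne0$ for all $\nu\ne0$, which excludes only finitely many values. The usual bound for the Dirichlet kernel gives $\sum_\nu|\hat e(\nu)|=O_\epsilon(\log n)$.

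Let $y:=\psi^{-1}(x)$ and $A:=\{t:\sigma_t=1\}\setminus B$. Then $a_0=0$, $y=0$ on $A$, and $|y|\ge1/2$ off $A$. By (13), for $0<\nu<n/2$,
$$
r_\nu>0,\qquad |a_\nu|\le\kappa r_\nu,\qquad \langle x,q_\nu\rangle\ge\frac{1-\kappa}{1+\kappa}|\hat x(\nu)|,
$$
and $\sum' r_\nu^2\le8\|x\|^2=O_\epsilon(1)$. Thus $K_\nu\ge1-\kappa^2$ on $A$. Also, $K_\nu=0$ off $A$ unless $r_\nu>1/4$, which happens for $O_\epsilon(1)$ frequencies. Therefore
$$
{\sum}'\|K_\nu-1_A\|^2=O_\epsilon(1). \tag{15}
$$

Put $Q:=\sum' q_\nu$, so that $\bar Q=0$ and $\|Q\|\le\sqrt n/2$. We have
$$
\langle\sigma/2,Q\rangle=\langle x-e,Q\rangle\ge\frac{1-2\kappa}2{\sum}'|\hat\sigma(\nu)|-O_\epsilon(\log n)=\{\Phi_n-o(1)\}\frac{\sqrt n}4.
$$
Since $\|1_A-(1+\sigma)/2\|\le\sqrt{|B|/n}$, it follows that, for large $n$,
$$
\langle1_A,Q\rangle>(\Phi_n-3\sqrt\ell)\frac{\sqrt n}4=\Big(\Phi_n-\frac\epsilon{100}\Big)\frac{\sqrt n}4. \tag{16}
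$$
All $r_\nu$ are positive, so $K_\nu$ and $q_\nu$ are continuous near $y$. We may therefore move $y$ into $\mathcal O$ while preserving (15) and (16).

Define the rank-one operator $Rd:=(4\kappa/\pi)\langle1_A,d-\bar d\rangle Q$. By Lemma 2 and (15),
$$
\|DT(y)-(I-R)\|=o(1). \tag{17}
$$
Put $\beta:=\kappa\sqrt n/\pi\ge1/\Phi_n+\epsilon/\pi$, so that $\|R\|\le\beta$. By (16), the trace $\Lambda$ of $R$ satisfies
$$
\Lambda\ge\beta(\Phi_n-\epsilon/100)\ge\max\{1+\epsilon/10,\ \beta/3\}.
$$
Hence $\det(I-R)=1-\Lambda<0$. Moreover, $(I-R)^{-1}=I+R/(1-\Lambda)$ has norm at most $1+3\Lambda/(\Lambda-1)\le C/\epsilon$. By (17), every matrix on the segment from $I-R$ to $DT(y)$ is nonsingular for large $n$. Thus $\det DT(y)<0$. ∎

### A.4 Proof of Theorem 3

All limits below hold almost surely. By (C2), the process is weakly mixing and hence ergodic. The slopes of $\psi$ are at least $1-|\kappa|$, so
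$$
(1-|\kappa|)\,|a_0-\mu(\alpha)|\le\Big|\frac1n\sum_t\psi\{y_t-\mu(\alpha)\}\Big|\to0.
$$

We use the uniform Wiener–Wintner theorem (Bourgain, 1990; Assani, 2003). It states that a stationary weakly mixing sequence $X_t$ with mean zero and finite variance satisfies $\sup_\omega|n^{-1}\sum_{t\le n}X_te^{-i\omega t}|\to0$. Apply it to $X_t=\psi\{y_t-\mu(\alpha)\}$. In the notation of A.2, $|x_t-X_t|\le2|a_0-\mu(\alpha)|$, so $\max_\nu|\hat x(\nu)|\to0$. By (1) and (12),
$$
R_n:=\max_\nu\|g_\nu\|_\infty\to0.
$$
Let $w:=1+\kappa\operatorname{sgn}u$, and let $p_n$ be the proportion of times with $|u_t|\le R_n$. The ergodic theorem and (C1) give $p_n\to0$, $\bar w\to1/\eta(\alpha)$ and $\|x\|^2\to\mathrm EX_1^2$.

Write $\psi(u-g_\nu)=x-wg_\nu+e_\nu$, where $|e_\nu|\le2|g_\nu|\,I(|u|\le R_n)$. For $\nu\ge1$, equation (2) gives
$$
P_\nu x-\bar w s_\nu=P_\nu\{(w-\bar w)g_\nu\}-P_\nu e_\nu.
$$
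By (1), the right side has norm at most $CR_n\{|\hat w(\nu)|+|\hat w(2\nu)|\}+6p_n\|g_\nu\|$. Summing squares and using (12), we obtain
$$
\|x-\bar w v\|\le CR_n+\frac{6p_n\|x\|}{1-|\kappa|}\to0.
$$
Since $\|v\|^2=n^{-1}\sum_{\nu=1}^{n-1}{\rm EP}_n(\omega_\nu,\alpha)$, the second limit follows.

For any $b>0$, the proportion of times at which $x_t$ and $v_t$ have different signs is at most $n^{-1}\#\{t:|x_t|\le b\}+\|x-\bar wv\|^2/b^2$. Letting $n\to\infty$ and then $b\to0$ shows, by (C1), that $\tilde w-\bar w\to0$. Thus $\|x-\tilde wv\|\to0$. The first limit follows because $\psi^{-1}$ is Lipschitz. ∎

### A.5 Proof of Theorem 4

Put $\varepsilon:=\sqrt{(\log n)/n}$. Provided that $\varepsilon\le\delta$ and $\delta$ is small, the constants below do not depend on $c_*$ or $C_*$. We first choose $c_*\le10^{-3}$ to make $\delta$ sufficiently small, and then $C_*$ to make $\varepsilon/\delta$ sufficiently small. For vectors, $O(\cdot)$ refers to the maximum norm.

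Let $A$ be the set of middle-state times with $c_t\le-1/2$, and let $p:=|A|/n$. Let $\sigma_t$ equal $-1$ in the low state and $1$ otherwise. Let $h_t$ be the indicator of the high state. Define
$$
w:=1+\kappa\operatorname{sgn}y,\qquad w':=1+\kappa\sigma=w+2\kappa1_A,\qquad \xi:=wy-c.
$$
The $\xi_t$ are independent, centered and uniformly bounded. On $A$, we have $-3\delta/2\le y_t\le-\delta/2$. Off $A$, both $\sigma_ty_t$ and $\sigma_tw_ty_t$ exceed $3/2$. In either case,
$$
\sigma_t\xi_t\ge1/4. \tag{18}
$$

*Step 1: a high-probability event.* If $e^{i\omega_{\nu_0}}$ has order $k\ge3$, the proportion of times with $c_t\le-1/2$ is at least $\lfloor k/3\rfloor/k\ge1/5$. Hence $\mathrm Ep\ge1/20$.

By the bounded differences inequality (McDiarmid, 1989) and a union bound, with probability at least $1-1/n$ we have $p\ge1/25$ and, for all $\nu$ and $s$,
$$
|\hat\xi(\nu)|+|\hat\sigma(\nu)|+\big|\widehat{(h-\tfrac14)}(\nu)\big|\le C\varepsilon, \tag{19}
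$$
$$
\Big|\frac1n\sum_t1_A(t)\,\xi_{2t-s}\Big|+\Big|\frac1n\sum_tw_t\,\xi_{2t-s}\Big|\le C\varepsilon. \tag{20}
$$
In each sum of (20), only the term $t=s$ can have nonzero mean, and one observation affects at most three terms. We work on this event from now on.

Since $w'\ge w\ge h$, (1) and (19) give
$$
\langle w'f,f\rangle\ge\langle wf,f\rangle\ge\|f\|^2/5,\qquad f\in\mathcal H_\nu. \tag{21}
$$
In particular, $1/5\le\bar w\le\bar w'\le2$.

*Step 2: the fits of $y$.* For $\nu\ne\nu_0$, let $f_\nu\in\mathcal H_\nu$ solve
$$
H_\nu(wf_\nu)=H_\nu(wy)=H_\nu\xi. \tag{22}
$$
By (19) and (21), $\|f_\nu\|_\infty\le C\varepsilon<\delta/2$. Thus $y-f_\nu$ has the signs of $y$, and $f_\nu$ is the ER fit by (2).

Let $f_{\nu_0}\in\mathcal H_{\nu_0}$ solve
$$
H_{\nu_0}(w'f_{\nu_0})=H_{\nu_0}(w'y). \tag{23}
$$
Because $w'(y-c)=\xi+2\kappa1_Ay-\kappa\sigma c$, (19) and (21) give $f_{\nu_0}=c+O(\delta)$. Thus $y-f_{\nu_0}$ has the signs $\sigma$, and $f_{\nu_0}$ is also the ER fit.

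For $\nu\ne\nu_0$, taking means in (22) gives $\langle w,f_\nu\rangle=\bar\xi=\bar wa_0$. Therefore
$$
a_0=O(\varepsilon),\qquad a_\nu-a_0=-\langle w,s_\nu\rangle/\bar w=O(\varepsilon|\hat w(\nu)|). \tag{24}
$$

*Step 3: the second series.* Define
$$
f'_\nu:=a_0+s_\nu-\frac{\langle w',s_\nu\rangle}{\bar w'},\qquad w'y':=\sum_{0\le\nu\le n/2}P_\nu(w'f'_\nu).
$$
All the vectors $w'f'_\nu$ have the same mean, so $H_\nu\{w'(y'-f'_\nu)\}=0$ for every $\nu$. If every residual $y'-f'_\nu$ has the signs $\sigma$, then $f'_\nu$ is the ER fit of $y'$, and $Ty'=Ty$ holds exactly. It remains to locate $y'$ and check these signs.

The differences $\gamma_\nu:=f'_\nu-f_\nu$ are constants, and $\gamma_0=0$. By (24), $|\gamma_\nu|\le C\varepsilon\{|\hat w(\nu)|+|\hat w'(\nu)|\}$ for $\nu\ne\nu_0$. By (19) and $f_{\nu_0}=c+O(\delta)$, we have $\gamma_{\nu_0}=O(\delta)$. Hence $\sum_\nu\gamma_\nu^2\le C\delta^2$.

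Equations (22) and (23) yield
$$
w'y'-wy=2\kappa\sum_{\nu\ne\nu_0}P_\nu(1_Af_\nu)+\kappa\sum_{\nu\ge1}\gamma_\nu P_\nu\sigma+2\kappa P_{\nu_0}(1_Ay). \tag{25}
$$
The last two terms are $O(\kappa\delta)$, by (1) and the Cauchy–Schwarz inequality.

*Step 4: the main term of (25).* Put $g:=1_A-pw/\bar w$, which is bounded and has mean zero. By (22),
$$
\sum_{\nu\ne\nu_0}P_\nu(1_Af_\nu)=\frac p{\bar w}(\xi-P_{\nu_0}\xi)+V,\qquad V:=\sum_{\nu\ne\nu_0}P_\nu(gf_\nu). \tag{26}
$$
Here $P_{\nu_0}\xi=O(\varepsilon)$. We claim that $V=O(\varepsilon)$ as well.

For $0<\nu<n/2$ with $\nu\ne\nu_0$, put $b_\nu:=\hat f_\nu(\nu)$, and let $b_\nu^*$ be its conjugate. Then
$$
\hat V(\nu)=a_\nu\hat g(\nu)+b_\nu^*\,\hat g(2\nu),\qquad \hat\xi(\nu)=\bar wb_\nu+a_\nu\hat w(\nu)+b_\nu^*\,\hat w(2\nu).
$$
Both $a_\nu$ and $b_\nu$ are $O(\varepsilon)$. Together with (24), this gives
$$
\hat V(\nu)=a_0\hat g(\nu)+\frac{\hat\xi(-\nu)\hat g(2\nu)}{\bar w}+O\Big(\varepsilon\{|\hat w(\nu)|+|\hat w(2\nu)|\}\{|\hat g(\nu)|+|\hat g(2\nu)|\}\Big).
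$$
The same formula holds at $-\nu$ by conjugation. The error terms sum in absolute value to $O(\varepsilon)$, by Cauchy–Schwarz and Parseval. At the at most four remaining frequencies, $\hat V(\nu)$ and the two main terms are each $O(\varepsilon)$. Fourier inversion and (20) now give
$$
V_s=a_0g_s+\frac1{n\bar w}\sum_tg_t\,\xi_{2t-s}+O(\varepsilon)=O(\varepsilon).
$$

*Step 5: the signs.* Combine (25), (26) and $w'y-wy=2\kappa1_Ay=O(\kappa\delta)$ to obtain
$$
w'(y'-y)=\lambda\xi+O(\kappa\delta),\qquad \lambda:=2\kappa p/\bar w\ge\kappa/25.
$$
By (18) and $0<w'_t\le2$, for sufficiently small $\delta$,
$$
\sigma_t(y'_t-y_t)\ge\kappa/400\qquad\text{for all }t. \tag{27}
$$
Consequently, $y'_t\ge\kappa/400-3\delta/2\ge\delta$ on $A$, and $\sigma_ty'_t>3/2$ off $A$.

For $\nu\ne\nu_0$, we have $\|f'_\nu\|_\infty\le C\varepsilon<\delta$. The fit $f'_{\nu_0}=c+O(\delta)$ is negative on $A$ and has modulus below $3/2$ everywhere. Hence every residual $y'-f'_\nu$ has the signs $\sigma$. By Step 3, $Ty'=Ty$, and (27) gives the stated separation. ∎
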